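\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\abs}[1]{|#1|}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fl}{\operatorname{fl}}

\title{A short stability proof for Shifted CholeskyQR3\\ with a shift based on columns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fan, Guan and Qiao showed that Shifted CholeskyQR3 remains stable for
$X\in\mathbb{R}^{m\times n}$, $m\ge n$, with the reduced shift $s=11\eps[X]_g^2$.
Here $[X]_g$ is the largest column norm of $X$, $\eps=mn\uu+n(n+1)\uu$, and $\uu$ is the
unit roundoff. We give a short proof of their theorem from textbook rounding error bounds.
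The proof estimates $Q^{\top}Q+sR^{-\top}R^{-1}-I$, which vanishes in exact arithmetic
whatever the shift. One estimate then serves for all three passes of the algorithm, and
it also yields the bound on the condition number of the first $Q$-factor. Under their
condition $\kappa_2(X)\le\norm{X}_2/(86\eps[X]_g)$, and barring underflow and overflow,
we show that the algorithm does not break down, that its loss of orthogonality is at most
$5\eps$, and that its residual is at most $(5[X]_g+3.6\norm{X}_2)n^2\uu$, both in the
Frobenius norm. These bounds are slightly smaller than the original ones.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
The QR factorization of a tall matrix is a basic step in block Krylov methods,
eigensolvers and randomized low-rank approximation. Algorithms of CholeskyQR type compute
it with matrix-matrix operations and little communication. They form a Gram matrix,
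however, so their stability needs a proof. This paper simplifies that proof for Shifted
CholeskyQR3.

\subsection{CholeskyQR2 and its properties}
Algorithm~\ref{alg:pass} describes what we call one \emph{pass}. With $s=0$ it is
CholeskyQR, and with $s>0$ it is Shifted CholeskyQR.

\begin{algorithm}[H]
\caption{$[Q,R]=\mbox{SCholeskyQR}(A,s)$}
\label{alg:pass}
\begin{algorithmic}[1]
\STATE $B=A^{\top}A+sI$,
\STATE $R=\mbox{Cholesky}(B)$,
\STATE $Q=AR^{-1}$, by substitution in each row.
\end{algorithmic}
\end{algorithm}

For an input $X\in\mathbb{R}^{m\times n}$ with $m\ge n$, put
\begin{equation}
\eps=mn\uu+n(n+1)\uu, \label{eq:eps}
\end{equation}
where $\uu$ is the unit roundoff. One unshifted pass may lose orthogonality in proportion
to $\kappa_2(X)^2$. CholeskyQR2 repairs this with a second pass. Yamamoto, Nakatsukasa,
Yanagisawa and Fukaya \cite{YNYF} proved that its loss of orthogonality is at most $6\eps$
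when $8\kappa_2(X)\sqrt{\eps}\le1$.

\subsection{Shifted CholeskyQR3 and its existing analyses}
To reach larger condition numbers, Fukaya, Kannan, Nakatsukasa, Yamamoto and Yanagisawa
\cite{FKNYY} placed a pass with shift $11\eps\norm{X}_2^2$ before CholeskyQR2. The result
is Shifted CholeskyQR3. Fan, Guan and Qiao \cite{FGQ} reduced the shift by working with
the columns $X_1,\dots,X_n$ of $X$. They defined
\begin{equation}
[X]_g=\max_{1\le j\le n}\norm{X_j}_2,\qquad p=\frac{[X]_g}{\norm{X}_2}, \label{eq:g}
\end{equation}
and proposed Algorithm~\ref{alg:three}. Further choices of the shift are studied in
\cite{GFsparse,GFrandom}.

\begin{algorithm}[H]
\caption{$[Q_2,R_4]=\mbox{ISCholeskyQR3}(X)$}
\label{alg:three}
\begin{algorithmic}[1]
\STATE $[Q,R]=\mbox{SCholeskyQR}(X,s)$ with $s=11\eps[X]_g^2$,
\STATE $[Q_1,R_1]=\mbox{SCholeskyQR}(Q,0)$, \quad $R_2=R_1R$,
\STATE $[Q_2,R_3]=\mbox{SCholeskyQR}(Q_1,0)$, \quad $R_4=R_3R_2$.
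\end{algorithmic}
\end{algorithm}

The main theorem of \cite{FGQ}, Theorem~3 there, states that if
$\kappa_2(X)\le1/(86p\eps)$, then
\begin{equation}
\norm{Q_2^{\top}Q_2-I}_F\le6\eps,\qquad
\norm{Q_2R_4-X}_F\le(6.57p+4.87)n^2\uu\norm{X}_2. \label{eq:FGQ}
\end{equation}
Its proof follows \cite{FKNYY}. It bounds the largest and the smallest singular value of
the exact product $XR^{-1}$ separately, and passes to the computed $Q$ through a Neumann
series for each row. It then calls on the analysis of CholeskyQR2 in \cite{YNYF} for the
remaining two passes.

Two recent papers are close to our subject. Liu and Fasi \cite{LF} analyze one shifted
pass in mixed precision, with a shift based on $\norm{X}_2$. They begin with a quotient of
quadratic forms for $XR^{-1}$, and for their shift they obtain a smaller constant than
that of Theorem~\ref{thm:cond} below. Balabanov, Melnichenko and Mahoney \cite{BMM} derive
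bounds for several algorithms from one result on CholeskyQR, as we do. Their algorithms
never form $Q$, and their orthogonality bounds grow with $\kappa_2(X)$.

\subsection{Our contributions in this work}
In exact arithmetic, every pass satisfies
\begin{equation}
Q^{\top}Q+sR^{-\top}R^{-1}=I. \label{eq:identity}
\end{equation}
The identity is not new. It says that
$\left[\begin{smallmatrix}Q\\ \sqrt{s}R^{-1}\end{smallmatrix}\right]$ is the orthonormal
factor of $\left[\begin{smallmatrix}A\\ \sqrt{s}I\end{smallmatrix}\right]$, a
factorization familiar from regularized least squares and from the QDWH iteration
\cite{NH}. The term $sR^{-\top}R^{-1}$ also occurs in the expansion of $Q^{\top}Q$ in
\cite{FGQ}, where it is bounded together with the rounding errors.

Our simplification is to leave this term in place and to estimate the defect in
\eqref{eq:identity}. The defect satisfies a linear inequality in itself, so no preliminary
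bound on $Q$ or $XR^{-1}$ is needed. It controls both ends of the spectrum of
$Q^{\top}Q$, and for $s=0$ it is the loss of orthogonality. Thus one lemma, applied three
times, replaces both the analysis of the shifted pass and that of CholeskyQR2. We obtain
the following results in the arithmetic model of Section~\ref{sec:notation}.

\begin{theorem}[Rounding error analysis of the shifted pass]
\label{thm:shifted}
Let $X\in\mathbb{R}^{m\times n}$ be nonzero, and let
$11\eps[X]_g^2\le s\le\frac17[X]_g^2$. Then $[Q,R]=\mbox{\rm SCholeskyQR}(X,s)$ runs to
completion, and
\begin{equation}
\norm{Q^{\top}Q-I}_2\le1,\qquad \norm{QR-X}_F\le1.4pn^2\uu\norm{X}_2. \label{eq:thm1}
\end{equation}
\end{theorem}

\begin{theorem}[The condition number after the shifted pass]
\label{thm:cond}
In the setting of Theorem~\ref{thm:shifted}, suppose also that
$\kappa_2(X)\le1/(4.89pn^2\uu)$. With $t=s/\norm{X}_2^2$, we have
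\begin{equation}
\kappa_2(Q)^2\le\tfrac73\left(1+2t\kappa_2(X)^2\right). \label{eq:thm2}
\end{equation}
In particular, $\kappa_2(Q)\le2.2\sqrt{1+t\kappa_2(X)^2}$.
\end{theorem}

\begin{theorem}[Rounding error analysis of Shifted CholeskyQR3]
\label{thm:main}
Let $X\in\mathbb{R}^{m\times n}$ have full column rank, and let
$\kappa_2(X)\le1/(86p\eps)$. Then $[Q_2,R_4]=\mbox{\rm ISCholeskyQR3}(X)$ runs to
completion, and
\begin{align}
\norm{Q_2^{\top}Q_2-I}_F&\le5\eps, \label{eq:orth}\\
\norm{Q_2R_4-X}_F&\le(5p+3.6)n^2\uu\norm{X}_2. \label{eq:res}
\end{align}
\end{theorem}

These statements imply Theorems 1--3 of \cite{FGQ}; see Table~\ref{tab:comparison} and
Remark~\ref{rem:sufficient}. We use no result of \cite{FGQ,FKNYY,YNYF} in the proofs. We
do take from those papers the shift, the use of $[\cdot]_g$, the congruence by $R^{-1}$,
and the row-by-row treatment of the triangular solve.

\begin{table}[ht]
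\caption{Comparison of the bounds under the same conditions on $\kappa_2(X)$}
\label{tab:comparison}
\centering
\begin{tabular}{||l c c||}
\hline
Quantity & Fan, Guan and Qiao \cite{FGQ} & This work\\
\hline
Largest admissible $s/[X]_g^2$ & $1/100$ & $1/7$\\
$\norm{Q^{\top}Q-I}_2$ & $1.6$ & $1$\\
$\norm{QR-X}_F/(n^2\uu\norm{X}_2)$ & $1.67p$ & $1.4p$\\
$\kappa_2(Q)/(1+t\kappa_2(X)^2)^{1/2}$ & $3.24$ & $2.2$\\
$\norm{Q_2^{\top}Q_2-I}_F$ & $6\eps$ & $5\eps$\\
$\norm{Q_2R_4-X}_F/(n^2\uu\norm{X}_2)$ & $6.57p+4.87$ & $5p+3.6$\\
\hline
\end{tabular}
\end{table}

\subsection{Outline and notations}
\label{sec:notation}
Section~\ref{sec:preliminary} states the three standard error bounds that we use, and
Section~\ref{sec:g} records elementary facts about $[\cdot]_g$. Section~\ref{sec:main}
contains the proofs, and Section~\ref{sec:conclusions} concludes.

Throughout, $m\ge n\ge1$. We write $\sigma_n(A)$ for the smallest singular value of a
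matrix with $n$ columns, and $\kappa_2(A)=\norm{A}_2/\sigma_n(A)$. Absolute values and
inequalities between matrices are entrywise. We assume the standard model of
floating-point arithmetic \cite{Higham}, with no underflow or overflow and with
conventional matrix multiplication, and we put $\gamma_k=k\uu/(1-k\uu)$. Only one triangle
of a Gram matrix is computed, so it is exactly symmetric. All $Q$- and $R$-factors below
are the computed ones. As in \cite{FGQ}, the shift is treated as given;
Remark~\ref{rem:shift} allows for errors in it.

\section{Preliminary lemmas of rounding error analysis}
\label{sec:preliminary}

\begin{lemma}[Matrix multiplication {\cite[Section~3.5]{Higham}}]
\label{lem:product}
If $S$ has $k$ columns and $T$ has $k$ rows, then
$\abs{\fl(ST)-ST}\le\gamma_k\abs{S}\abs{T}$.
\end{lemma}

Adding $s\ge0$ to the diagonal costs one more rounding. Hence the matrix $B$ computed in
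Algorithm~\ref{alg:pass} satisfies
\begin{equation}
\abs{B-(A^{\top}A+sI)}\le\gamma_{m+1}\left(\abs{A}^{\top}\abs{A}+sI\right).
\label{eq:gram}
\end{equation}

\begin{lemma}[Cholesky factorization; Demmel \cite{Demmel}, see
{\cite[Theorems~10.5 and~10.7]{Higham}}]
\label{lem:cholesky}
Let $B\in\mathbb{R}^{n\times n}$ be symmetric positive definite. Put $d_i=b_{ii}^{1/2}$,
$H=(b_{ij}/(d_id_j))$ and $\beta=\gamma_{n+1}/(1-\gamma_{n+1})$. If
$\lambda_{\min}(H)>n\beta$, then the Cholesky factorization of $B$ runs to completion, its
output $R$ is nonsingular, and $\abs{R^{\top}R-B}\le\beta dd^{\top}$.
\end{lemma}

If every $b_{ii}\le b$, then $\lambda_{\min}(H)\ge\lambda_{\min}(B)/b$. So the condition
$\lambda_{\min}(B)>n\beta b$ suffices, and every entry of $\abs{R^{\top}R-B}$ is then at
most $\beta b$.

\begin{lemma}[Triangular systems {\cite[Theorem~8.5]{Higham}}]
\label{lem:solve}
If $T\in\mathbb{R}^{n\times n}$ is triangular and nonsingular, then the solution of $Tx=y$
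computed by substitution satisfies $(T+\Delta T)x=y$ with
$\abs{\Delta T}\le\gamma_n\abs{T}$.
\end{lemma}

Applied to each row of $Q$ in Algorithm~\ref{alg:pass}, this gives
$\abs{QR-A}\le\gamma_n\abs{Q}\abs{R}$.

\section{Some properties of $[\cdot]_g$}
\label{sec:g}
For $A\in\mathbb{R}^{m\times n}$ we have $[A]_g=\max_j\norm{Ae_j}_2$. It follows at once
that $[\cdot]_g$ is a norm and that
\begin{equation}
\sigma_n(A)\le[A]_g\le\norm{A}_2\le\norm{A}_F\le\sqrt{n}\,[A]_g,\qquad
[SA]_g\le\norm{S}_2[A]_g. \label{eq:gfacts}
\end{equation}
Moreover, $[A]_g^2$ is the largest diagonal entry of $A^{\top}A$. By the Cauchy--Schwarz
inequality it bounds every entry of $\abs{A}^{\top}\abs{A}$.

Put $\nu=n\gamma_n$. Taking Frobenius norms in the bounds of Lemmas~\ref{lem:product}
and~\ref{lem:solve}, and using \eqref{eq:gfacts}, we get
\begin{equation}
\norm{\fl(ST)-ST}_F\le\nu\norm{S}_2[T]_g,\qquad
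\norm{QR-A}_F\le\nu\norm{Q}_2[R]_g. \label{eq:local}
\end{equation}
Here $S,T\in\mathbb{R}^{n\times n}$, and $[Q,R]$ is the output of any completed pass on
$A$ with $R$ nonsingular.

\section{Theoretical analysis of Shifted CholeskyQR3}
\label{sec:main}

\subsection{General settings and assumptions}
We assume $\eps\le1/75$, which will follow from the hypotheses of each theorem. Then
$\gamma_k\le1.02k\uu\le0.02$ for $k\le m+n+1$. Since $2n^2\uu\le\eps$ and
$n(m+n+2)\uu\le\frac43\eps$, we have
\begin{equation}
\nu\le1.02n^2\uu\le0.51\eps,\qquad
n\gamma_{m+1}+n\beta(1+\gamma_{m+1})
=n\,\frac{\gamma_{m+1}+\gamma_{n+1}}{1-\gamma_{n+1}}\le1.5\eps. \label{eq:constants}
\end{equation}
For $Q\in\mathbb{R}^{m\times n}$, a nonsingular $R\in\mathbb{R}^{n\times n}$ and $s\ge0$,
the \emph{defect} is
\[
\omega=\norm{Q^{\top}Q+sR^{-\top}R^{-1}-I}_F.
\]

\subsection{Two lemmas for proving the theorems}
The first lemma involves no rounding errors.

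\begin{lemma}[The defect controls $Q$]
\label{lem:defect}
We have $\norm{Q}_2^2\le1+\omega$. If $\omega<1$ and $\sigma_n(QR)>0$, then
\begin{equation}
\kappa_2(Q)^2\le\frac{1+\omega}{1-\omega}\left(1+\frac{s}{\sigma_n(QR)^2}\right).
\label{eq:kappa}
\end{equation}
\end{lemma}

\begin{proof}
For every unit vector $w$,
\[
1-\omega\le\norm{Qw}_2^2+s\norm{R^{-1}w}_2^2\le1+\omega.
\]
The right inequality bounds $\norm{Q}_2$. Since $Qw=(QR)R^{-1}w$, we have
$\norm{R^{-1}w}_2\le\norm{Qw}_2/\sigma_n(QR)$. The left inequality therefore gives
$1-\omega\le(1+s/\sigma_n(QR)^2)\norm{Qw}_2^2$, and \eqref{eq:kappa} follows.
\end{proof}

\begin{lemma}[One pass, with or without a shift]
\label{lem:pass}
Let $\eps\le1/75$, $A\in\mathbb{R}^{m\times n}$ and $s\ge0$. Suppose that
$\sigma_n(A)^2+s>0$ and
\[
\eta:=\eps\,\frac{[A]_g^2+s}{\sigma_n(A)^2+s}\le\frac19.
\]
Then $[Q,R]=\mbox{\rm SCholeskyQR}(A,s)$ runs to completion, $R$ is nonsingular, and
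\begin{equation}
\omega\le3.6\eta,\qquad [R]_g^2\le1.02\left([A]_g^2+s\right),\qquad
\norm{R}_2^2\le1.02\left(\norm{A}_2^2+s\right). \label{eq:pass}
\end{equation}
In particular, $\omega\le0.4$ and $\norm{Q}_2^2\le1.4$.
\end{lemma}

\begin{proof}
Let $M=A^{\top}A+sI$. Its largest diagonal entry is $h^2=[A]_g^2+s$, and its smallest
eigenvalue is $\tau^2=\sigma_n(A)^2+s$. Thus $\tau\le h$ and $\eps h^2=\eta\tau^2$.

By \eqref{eq:gram}, the entries of $\abs{B-M}$ are at most $\gamma_{m+1}h^2$. So the
diagonal entries of $B$ are at most $b=(1+\gamma_{m+1})h^2$. By \eqref{eq:constants},
\[
n\gamma_{m+1}h^2+n\beta b\le1.5\eps h^2=1.5\eta\tau^2\le\tau^2/6.
\]
Hence $\lambda_{\min}(B)\ge\tau^2-n\gamma_{m+1}h^2>n\beta b$, and Lemma~\ref{lem:cholesky}
applies. Adding the two entrywise errors, we obtain
\begin{equation}
R^{\top}R=A^{\top}A+sI+E,\qquad \norm{E}_F\le1.5\eps h^2=1.5\eta\tau^2. \label{eq:E}
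\end{equation}
As $1.5\eps\le0.02$, this proves both bounds on $R$ in \eqref{eq:pass}. It also gives
$\sigma_n(R)^2\ge\frac56\tau^2$, that is, $\norm{R^{-1}}_2^2\le1.2/\tau^2$.

Put $D=(QR-A)R^{-1}$. By \eqref{eq:local}, \eqref{eq:constants} and $\eps h/\tau\le\eta$,
\[
\norm{D}_F\le\nu\norm{Q}_2[R]_g\norm{R^{-1}}_2
\le0.51\sqrt{1.02\cdot1.2}\;\frac{\eps h}{\tau}\,\norm{Q}_2\le0.6\eta\norm{Q}_2.
\]
Multiply \eqref{eq:E} by $R^{-\top}$ on the left and $R^{-1}$ on the right, and substitute
$AR^{-1}=Q-D$. This gives
\[
Q^{\top}Q+sR^{-\top}R^{-1}-I=Q^{\top}D+D^{\top}Q-D^{\top}D-R^{-\top}ER^{-1}.
\]
Taking Frobenius norms and using $\norm{Q}_2^2\le1+\omega$ from Lemma~\ref{lem:defect},
we find
\[
\omega\le(1.2\eta+0.36\eta^2)\norm{Q}_2^2+1.8\eta\le1.24\eta(1+\omega)+1.8\eta.
\]
Since $1.24\eta\le0.14$, it follows that $\omega\le3.04\eta/0.86\le3.6\eta$.
\end{proof}

In the next three subsections we write $g=[X]_g$ and $\sigma=\sigma_n(X)$, so that
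$p\kappa_2(X)=g/\sigma$.

\subsection{Proof of Theorem~\ref{thm:shifted}}
\begin{proof}
The bounds on $s$ force $\eps\le1/77$. For $A=X$ we then have
$\eta\le\eps g^2/s+\eps\le\frac1{11}+\frac1{77}<\frac19$, so Lemma~\ref{lem:pass} applies.
Since $s\le g^2/7$, it gives
\begin{equation}
\omega\le0.4,\qquad \norm{Q}_2^2\le1.4,\qquad [R]_g\le1.1g,\qquad
\norm{R}_2\le1.1\norm{X}_2. \label{eq:first}
\end{equation}
The eigenvalues of $Q^{\top}Q$ lie in $[0,1.4]$, so $\norm{Q^{\top}Q-I}_2\le1$. By
\eqref{eq:local},
\[
\norm{QR-X}_F\le1.02n^2\uu\cdot1.2\cdot1.1g\le1.4n^2\uu g. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cond}}
\begin{proof}
The hypothesis says that $\sigma\ge4.89n^2\uu g$. By \eqref{eq:thm1} and the triangle
inequality, $\sigma_n(QR)\ge\sigma-1.4n^2\uu g\ge\sigma/\sqrt2$. With $\omega\le0.4$,
Lemma~\ref{lem:defect} gives $\kappa_2(Q)^2\le\frac73(1+2s/\sigma^2)$. This is
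\eqref{eq:thm2}, because $s/\sigma^2=t\kappa_2(X)^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
The hypothesis says that $\sigma\ge86\eps g$. Since $\sigma\le g$, we have $\eps\le1/86$
and $s=11\eps g^2\le g^2/7$. Also $86\eps\ge4.89n^2\uu$, so Theorems~\ref{thm:shifted}
and~\ref{thm:cond} apply to the first pass.

We begin with the orthogonality. An unshifted pass on $A$ has
$\eta\le\eps\kappa_2(A)^2$. For the second pass, \eqref{eq:thm2} gives
\begin{equation}
\eps\kappa_2(Q)^2\le\frac73\left(\eps+\frac{22\eps^2g^2}{\sigma^2}\right)
\le\frac73\left(\eps+\frac{22}{86^2}\right)<\frac1{28}. \label{eq:second}
\end{equation}
By Lemma~\ref{lem:pass}, that pass completes and
$\norm{Q_1^{\top}Q_1-I}_F\le3.6/28<1/7$. Hence $\kappa_2(Q_1)^2\le4/3$. The third pass
therefore has $\eta\le\frac43\eps<\frac19$, so it completes and
$\norm{Q_2^{\top}Q_2-I}_F\le4.8\eps$. This proves \eqref{eq:orth}.

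For the residual, let $(A,T,P,S,T')$ be either $(Q,R,Q_1,R_1,R_2)$ or
$(Q_1,R_2,Q_2,R_3,R_4)$. In both cases $[P,S]=\mbox{SCholeskyQR}(A,0)$ and
$T'=ST+\Delta$, where $\Delta$ is the rounding error of the product.
Lemma~\ref{lem:pass} gives $\norm{A}_2^2\le1.4$ and $\norm{P}_2^2\le1.4$, and then
$\norm{S}_2^2\le1.02\cdot1.4$. So $\norm{P}_2,\norm{S}_2\le1.2$, and \eqref{eq:local}
yields
\[
\norm{PS-A}_F\le1.44\nu,\qquad \norm{\Delta}_F\le1.2\nu[T]_g.
\]
Put $N(T)=\norm{T}_2+[T]_g$. From $PT'-AT=(PS-A)T+P\Delta$ and from \eqref{eq:gfacts},
we get
\[
\norm{PT'-AT}_F\le1.44\nu N(T),\qquad
N(T')\le1.2N(T)+2\norm{\Delta}_F\le1.22N(T).
\]
By \eqref{eq:first}, $N(R)\le1.1(1+p)\norm{X}_2$. Therefore
\begin{align*}
\norm{Q_2R_4-X}_F
&\le\norm{QR-X}_F+\norm{Q_1R_2-QR}_F+\norm{Q_2R_4-Q_1R_2}_F\\
&\le1.4pn^2\uu\norm{X}_2+1.44\nu(1+1.22)N(R)\\
&\le\bigl(1.4p+3.6(1+p)\bigr)n^2\uu\norm{X}_2,
\end{align*}
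where we used $1.44\cdot1.02\cdot2.22\cdot1.1<3.6$. This proves \eqref{eq:res}.
\end{proof}

\begin{remark}
\label{rem:sufficient}
The second part of Theorem~2 of \cite{FGQ} says that $\kappa_2(X)\le1/(86p\eps)$ is
sufficient for Algorithm~\ref{alg:three} when $\kappa_2(X)$ is large enough. The argument
there assumes $s\le g^2/100$, that is, $\eps\le1/1100$, and approximates
$1+t\kappa_2(X)^2$ by $t\kappa_2(X)^2$. Theorem~\ref{thm:main} needs neither step. If
$\eps\le1/1100$, then \eqref{eq:second} also gives the inequality
$8\kappa_2(Q)\sqrt{\eps}\le1$ sought there.
\end{remark}

\begin{remark}
\label{rem:shift}
Theorem~\ref{thm:main} holds for every shift with $10.5\eps g^2\le s\le12\eps g^2$, so a
relative error of $4\%$ in computing $s$ is harmless. Indeed, the proofs of
Theorems~\ref{thm:shifted} and~\ref{thm:cond} use the lower bound on $s$ only to bound
$\eps$ and $\eta$. Here $\eps\le1/86$, $\eta\le\frac1{10.5}+\frac1{86}<\frac19$ and
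$s\le\frac{12}{86}g^2<g^2/7$. Finally, \eqref{eq:second} remains true with $24$ in place
of $22$.
\end{remark}

\section{Discussions and conclusions}
\label{sec:conclusions}
We have proved the stability theorem of Fan, Guan and Qiao from one estimate of the defect
in \eqref{eq:identity}. The proof includes the completion of all three Cholesky
factorizations and the rounding error made in adding the shift. It also explains the size
of the shift. A pass is safe when $\eta\le1/9$, and for $\eps\le1/77$ the choice
$s=11\eps[X]_g^2$ ensures this for every nonzero $X$. The condition on $\kappa_2(X)$ then
makes the second pass safe as well.

The algorithm is unchanged, so we refer to \cite{FGQ} for numerical experiments. Our
bounds depend on $m$ and $n$ in the same way as \eqref{eq:FGQ}, and we have not tried to
optimize the constants.

\end{document}
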